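# ON THE WORST-CASE STRENGTH OF SPHERICAL AND HYPERBOLIC BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every polytope in $\mathbb R^n$ has an ellipsoidal relaxation whose bounds are accurate to within a factor $n$. We show that, in the worst case, hyperbolic programming does little better. For all large $L$ and $n\ge 4L^{20}$, there is an explicit 0/1 polytope in $\mathbb R^n$ for which every relaxation given by a hyperbolic polynomial of degree at most $\exp(L)$, with any number of auxiliary variables, loses a factor $\Omega(n/L^{20})$. For centrally symmetric polytopes and $L\ge\ln n$ we obtain the factor $\Omega(n^{1/4}/L^4)$. For Gaussian tensors of fixed even order, such relaxations improve on the spectral bound by at most a power of $L$, when $L$ is at least logarithmic in the number of entries. All three results follow from one theorem on relaxations of large sets of nearly orthogonal unit vectors.

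## 1. Introduction

Todd [18] compared three ways of bounding the optimal value in Anstreicher's monotonic variant [1] of Karmarkar's algorithm [10]. Once the fractional objective has been made linear by a parameter, each method replaces the polytope $P$ of points still under consideration by a relaxation $Q\supseteq P$, and computes

$$\mathrm{R}(Q,c)\qquad\qquad \theta_Q(c)\equiv\inf\{c^Tx:\ x\in Q\}\ \le\ \theta_P(c).$$

The relaxations are a ball, half of a ball, and a projected simplex. The last yields the duality bound of Todd and Burrell [19], and Todd proved that it is never weaker than the other two.

The better bound uses as many inequalities as the original problem, whereas the ball uses one. This raises a question about polytopes with too many facets to list. Can some relaxation of moderate complexity be guaranteed to improve substantially on a ball?

To measure accuracy, define the *ratio* of $Q$ as the infimum of those $\rho\ge1$ for which $Q\subseteq o+\rho(P-o)$ for some $o\in P$. This inclusion says that

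$$c^To-\theta_Q(c)\le\rho\,\bigl(c^To-\theta_P(c)\bigr)\quad\text{for all }c.$$

By John's theorem [9], every polytope in $\mathbb R^n$ has an ellipsoidal relaxation of ratio at most $n$, and at most $\sqrt n$ if it is centrally symmetric.

To measure complexity, we use a class that contains all three of Todd's relaxations. A homogeneous polynomial $p$ of degree $\nu$ on a finite-dimensional real space $E$ is *hyperbolic* with respect to $e_0$ if $p(e_0)>0$ and $\lambda\mapsto p(\lambda e_0-U)$ has only real roots for every $U\in E$. Its *hyperbolicity cone* $K$ consists of the $U$ for which all these roots are nonnegative. We say that $Q$ has a *hyperbolic lift of degree $\nu$* if

$$Q=\pi(K\cap H)$$

for an affine subspace $H$ and an affine map $\pi$. No limit is placed on $\dim E$ or on the effort needed to find $p$.

A ball has a lift of degree 2, half of a ball has one of degree 3, and a projection of a simplex with $n$ vertices has one of degree $n$. Semidefinite programs of order $\nu$ are included, as are programs with $\nu/2$ second-order cones of arbitrary dimension. The degree is the parameter of the barrier $-\ln p$, which governs interior-point methods for these problems (Güler [7]).

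In the next section we show that the answer to our question is negative for this class. Lifts of degree $\exp(L)$ cannot guarantee a ratio better than $\Omega(n/L^{20})$. Thus, for fixed $0<\delta<1$, a guarantee of $n^{1-\delta}$ requires degree $\exp(n^{\Omega(\delta)})$.

Much is known about narrower classes of relaxations. Litvak, Rudelson and Tomczak-Jaegermann [13] found convex bodies that are poorly approximated by projections of polytopes with few facets. Lee, Raghavendra and Steurer [12] proved the first superpolynomial lower bounds for semidefinite lifts of explicit polytopes. Exponential bounds for approximate semidefinite formulations have appeared recently [11, 20], and we claim no priority for the semidefinite case of our results.

Those bounds do not transfer to hyperbolic lifts. Hyperbolicity cones can require exponentially large linear matrix inequalities [16], and a recent preprint shows that some have no semidefinite lift at all [15]. Saunderson [17] obtained obstructions to exact hyperbolic lifts from chains of faces, and proposed the development of further lower bounds. We know of no earlier result showing that hyperbolic lifts of superpolynomial degree must lose a polynomial factor.

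Our proof constructs a point of the lift as a signed combination of lifted vertices. The weights are a truncated likelihood ratio, an idea known as pseudo-calibration [2], which was applied to linear extended formulations in [3]. Our hypothesis of small pairwise correlations is familiar from lower bounds for statistical algorithms [5]. As in [12], we test the construction against smooth dual solutions. The new difficulty is to prove that the point lies in $K$ without matrix square roots or sums of squares. We do this with higher-order versions of the Todd–Burrell certificate, taken at a base point that moves with the objective.

We have not optimized the powers of $L$. For symmetric polytopes our lower bound has exponent $1/4$, while John's upper bound has exponent $1/2$; we do not close this gap. Nor do we obtain the bounds for constraint satisfaction problems that are known in the semidefinite case.

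## 2. The Results

Throughout, $g$ is a standard Gaussian vector in the ambient space and $L\ge2$ is an integer.

**Theorem 1.** *There are absolute constants $C$ and $0<c<1$ with the following property. Let $\gamma\ge\exp(-L)$, and let $V$ be a set of at least $\exp(CL^2)$ unit vectors with $|u^Tv|\le\gamma$ for all distinct $u,v\in V$. Suppose that*

$$t\equiv c\,\gamma^{-1/2}L^{-5/2}\ge1 .$$

*If $Q\supseteq V$ has a hyperbolic lift of degree at most $\exp(L)$, then with probability at least $9/10$ there is an $x\in Q$ with $g^Tx\ge t/2$.*

By comparison, the maximum of $g^Tx$ over the convex hull of $V$ is usually only $O(\sqrt{\ln|V|})$.

**Theorem 2.** *(a) If $L$ exceeds an absolute constant and $n\ge4L^{20}$, there is an explicit 0/1 polytope in $\mathbb R^n$ all of whose relaxations with a hyperbolic lift of degree at most $\exp(L)$ have ratio at least $n/(16L^{20})$.*

*(b) If $L\ge\ln n$, there is a centrally symmetric polytope in $\mathbb R^n$ all of whose relaxations with such a lift have ratio at least $c'n^{1/4}/L^4$, where $c'>0$ is an absolute constant.*

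The last theorem concerns the maximization of a random form of degree $k$. Let

$$X=\{u^{\otimes k}:\ u\in\{\pm d^{-1/2}\}^d\}\subset\mathbb R^{d^k}.$$

**Theorem 3.** *For each $k\ge3$ there is a $c_k>0$ with the following property. Suppose that $L\ge k\ln d$ and*

$$t_k\equiv c_k\,d^{k/4}L^{-(k+5)/2}\ge1 .$$

*If $Q\supseteq X$ has a hyperbolic lift of degree at most $\exp(L)$, then with probability at least $9/10$ there is an $x\in Q$ with $g^Tx\ge t_k$.*

*On the other hand, with probability tending to one as $d\to\infty$, the maximum over $X$ is at most $2\sqrt d$. For even $k$, the maximum over a certain semidefinite relaxation of order $2d^{k/2}$ is at most $3d^{k/4}$, again with probability tending to one.*

The semidefinite relaxation here is the spectral bound obtained by unfolding the tensor [14]. The exponent $k/4$ was known for the sum-of-squares hierarchy [8]. The example also shows that the power $\gamma^{-1/2}$ in theorem 1 cannot be improved.

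All three theorems rest on a supply of dual feasible vectors, which we describe first. We use the following results of Gårding [6]. The cone $K$ is closed and convex. For every $Z\in\operatorname{int}K$ we have $p(Z)>0$, and $p$ is hyperbolic with respect to $Z$, with the same cone. It follows that $p$ does not vanish at a complex point whose real or imaginary part lies in $\operatorname{int}K$.

Write $U\preceq U'$ if $U'-U\in K$, and let $K^*$ be the dual cone. The *eigenvalues* of $U$ relative to $Z\in\operatorname{int}K$ are the roots of $p(\lambda Z-U)$. Their largest modulus is the seminorm

$$\|U\|_Z=\min\{s\ge0:\ -sZ\preceq U\preceq sZ\}.$$

For complex $U$, let $\|U\|_Z$ be the maximum of $\|\operatorname{Re}(\omega U)\|_Z$ over $|\omega|=1$. Finally, let $G(Z)=Dp(Z)/p(Z)$. This is a linear functional, whose value at $a$ we write as $G(Z)[a]$. It is homogeneous of degree $-1$ in $Z$, and $G(Z)[Z]=\nu$.

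The next lemma is standard (compare [7]), but we include its short proof.

**Lemma 1.** *Let $Z\in\operatorname{int}K$ and $U\in E$, and let the distinct eigenvalues $\lambda$ of $U$ relative to $Z$ have multiplicities $n_\lambda$. There are $\mu_\lambda\in K^*$ such that*

$$G(Z-\zeta U)=\sum_\lambda\frac{\mu_\lambda}{1-\zeta\lambda},\qquad \mu_\lambda[Z]=n_\lambda,\qquad \mu_\lambda[U]=\lambda n_\lambda. \tag{1}$$

*Consequently, if $w$ is complex, $\operatorname{Re}w\succeq Z$ and $a\in K$, then*

$$|G(w)[a]|\le G(Z)[a]. \tag{2}$$

*Proof.* Fix $a\in\operatorname{int}K$. The rational function $f(\xi)=G(\xi Z-U)[a]$ vanishes at infinity and has poles only at eigenvalues. If $\operatorname{Im}\xi>0$, all zeros of $\tau\mapsto p(\xi Z-U+\tau a)$ lie in the open lower half-plane. Its logarithmic derivative at $0$ is $f(\xi)$, so $\operatorname{Im}f(\xi)\le0$. Hence the poles of $f$ are simple and have nonnegative residues.

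These residues are linear in $a$ and define the $\mu_\lambda$. Homogeneity gives the expansion in (1). Taking $a=Z$ gives $\mu_\lambda[Z]$, and the identity $G(\xi Z-U)[\xi Z-U]=\nu$ then gives $\mu_\lambda[U]$.

For (2), apply (1) at the base point $\operatorname{Re}w$ with $\zeta=-\sqrt{-1}$ to obtain $|G(w)[a]|\le G(\operatorname{Re}w)[a]$. Then apply it at $Z$, with $U=\operatorname{Re}w-Z$ and $\zeta=-1$. ∎

Let $S_r(U;Z)=\sum_\lambda\lambda^r\mu_\lambda$ be the coefficient of $\zeta^r$ in (1), and let $T_r(U;Z)=\sum_\lambda n_\lambda\lambda^r$. Then

$$S_r(U;Z)[Z]=T_r(U;Z),\qquad S_r(U;Z)[U]=T_{r+1}(U;Z). \tag{3}$$

Both $S_r$ and $T_r$ extend holomorphically to all complex $(U,Z)$ with $p(Z)\ne0$.

The functional $S_1(U;Z)$ is the Hessian of $-\ln p$ at $Z$ applied to $U$, and it lies in $K^*$ when $U\in K$. In linear programming, with $U$ the projected cost vector, this is the certificate of [19]. We shall use $S_r$ for large even $r$, which lies in $K^*$ for every $U$.

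**Lemma 2.** *Let $r\ge2$ be even, $Z\in\operatorname{int}K$, $M\in E$ and $\alpha=\max\{\|M\|_Z,1/2\}$. Let $Z'$ and $M'$ be complex, with*

$$\|Z'-Z\|_Z\le\varepsilon,\qquad \|M'-M\|_Z\le\varepsilon,\qquad \varepsilon\le1/(6r).$$

*(a) For $a\in K$ we have $|S_r(M';Z')[a]|\le8r\alpha^rG(Z)[a]$. Also $|T_r(M';Z')|\le16r\nu\alpha^r$.*

*(b) If $Z'$ and $M'$ are real, then $T_r+\nu2^{-r}$ changes by a factor between $\exp(-6r\varepsilon)$ and $\exp(6r\varepsilon)$ on passing from $(M;Z)$ to $(M';Z')$.*

*Proof.* (a) For $|\zeta|\le(1-1/r)/\alpha$,

$$\|Z'-\zeta M'-Z\|_Z\le\varepsilon+(1-1/r)(1+2\varepsilon)\le1-1/(2r).$$

Thus $\operatorname{Re}(Z'-\zeta M')\succeq Z/(2r)$, and (2) gives $|G(Z'-\zeta M')[a]|\le2rG(Z)[a]$. The first bound follows from Cauchy's estimate, since $(1-1/r)^{-r}\le4$.

For the second, use $T_r(M';Z')=S_r(M';Z')[Z']$. Apply the first bound to $\operatorname{Re}Z'$ and to $(\varepsilon Z\pm\operatorname{Im}Z')/2$, all of which lie in $K$. The values of $G(Z)$ at these three vectors sum to at most $(1+2\varepsilon)\nu\le2\nu$.

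(b) Differentiating $\ln p(Z-\zeta M)=\ln p(Z)-\sum_{i\ge1}\zeta^iT_i/i$ and comparing coefficients gives

$$dT_r=r\bigl(S_{r-1}[dM]-S_r[dZ]\bigr).$$

Traverse the segment from $(M;Z)$ to $(M';Z')$ in unit time. Both velocities have seminorm at most $2\varepsilon$ relative to the current base point. Since $|\mu_\lambda[w]|\le n_\lambda\|w\|$ in that seminorm, and $|\lambda|^{r-1}\le2\lambda^r+2^{1-r}$, the rate of change of $T_r$ is at most $6r\varepsilon(T_r+\nu2^{-r})$ in absolute value. ∎

We now construct the point needed for theorem 1. Let $L,\gamma,t$ be as in that theorem, and let $\nu\le\exp(L)$. Put

$$j=k_0L,\qquad N=\lceil\exp(2jL)\rceil,\qquad r=12j^2L,$$

where $k_0$ is a large absolute integer. We choose $k_0$ first, then set $C=2k_0+1$, and finally take $c$ small. By discarding vectors we may assume that $|V|=N$.

Let $\mathrm{He}_i$ be the Hermite polynomials, defined by $\exp(ty-t^2/2)=\sum_it^i\mathrm{He}_i(y)/i!$. Write

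$$h_m(y)=\sum_{i=0}^m t^i\,\mathrm{He}_i(y)/i!,$$

so that $h_m'=t\,h_{m-1}$. Given vectors $a_v\in E$ for $v\in V$, define

$$Y(g)=\frac1N\sum_{v\in V}h_j(g^Tv)\,a_v .$$

This is a polynomial of degree at most $j$ in $g$. The weights $h_j(g^Tv)$ may be negative, but we show that $Y(g)$ is nevertheless nearly in $K$.

**Lemma 3.** *Suppose that all $a_v\in\operatorname{int}K$, and let $\bar a$ maximize $p$ over their convex hull. Then $Y(g)+\bar a/100\in K$ with probability at least $0.99$.*

*Proof.* The optimality of $\bar a$ gives $G(\bar a)[a_v]\le\nu$ for all $v$. Set

$$R=4t,\qquad W=4224\,r(j+2)\ln(6r\nu)\,R .$$

Since $r(j+2)\ln(6r\nu)=O(L^5)$, a small enough $c$ ensures that

$$tW\gamma\le1/4,\qquad\text{and hence}\qquad 1\le tW\le\exp(L). \tag{4}$$

**Step 1. A potential function.** For $\kappa>0$ let $Z=Y(g)+\kappa\bar a$. Let $I$ be the set of symbols $\sigma=(\pm;v_1,\dots,v_\ell)$ with $0\le\ell\le j$ and all $v_i\in V$, repetitions being allowed. We call $\ell$ the length of $\sigma$.

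For length zero put $U_\sigma=\pm\kappa\bar a/4$. For length $\ell\ge1$ put

$$U_\sigma=\pm W^\ell D^\ell Y(g)[v_1,\dots,v_\ell]=\pm\frac{(tW)^\ell}{N}\sum_{v\in V}\Bigl(\prod_{i=1}^\ell v_i^Tv\Bigr)h_{j-\ell}(g^Tv)\,a_v. \tag{5}$$

Let $M_\sigma=(Z+U_\sigma)/2$, and define

$$\Psi(g,\kappa)=1+\sum_{\sigma\in I}T_r(M_\sigma;Z)$$

if $Z\in\operatorname{int}K$, and $\Psi=\infty$ otherwise. Since $|I|\le4N^j$, the choice of $r$ gives

$$|I|\,\nu\,(3/4)^r\le1/24. \tag{6}$$

In particular $|I|\nu2^{-r}\le1$. Therefore the factors in lemma 2(b) also bound the change in $\Psi$, when $Z$ and all the $M_\sigma$ are perturbed as in that lemma.

Suppose that $\Psi\le5$. Then $\|M_\sigma\|_Z\le4^{1/r}\le3/2$ for every $\sigma$. Since both signs occur in $I$, we obtain

$$\|U_\sigma\|_Z\le2\ \ (\sigma\in I),\qquad Z\succeq\kappa\bar a/8,\qquad G(Z)[a_v]\le8\nu/\kappa. \tag{7}$$

Here the second statement follows from the first for length zero, and the third follows from (2). The second shows that $\{g:\Psi\le5\}$ is closed. Moreover, the numbers $\alpha_\sigma=\max\{\|M_\sigma\|_Z,1/2\}$ satisfy $\sum_\sigma\alpha_\sigma^r\le5$.

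Let $\chi$ be the indicator function of $[5/2,9/2]$, convolved with $j+2$ copies of the uniform density on a centered interval of length $1/(j+2)$. Then $\chi$ is nonnegative and of class $C^{j+1}$, equals $1$ on $[3,4]$, and vanishes outside $[2,5]$. It satisfies $|\chi^{(m)}|\le(2j+4)^m$ for $m\le j+1$.

Fix $\kappa$ until step 4, and define

$$s_\sigma(g)=\chi(\Psi)\,S_r(M_\sigma;Z)\in K^*,$$

with $s_\sigma=0$ where $\Psi=\infty$. These functions are of class $C^{j+1}$ on the whole space.

**Step 2. The functions $s_\sigma$ vary slowly along $V$.** We claim that, for all $g$, all $v\in V$ and $0\le m\le j+1$,

$$\Bigl|\frac{d^m}{d\tau^m}s_\sigma(g+\tau v)[a_v]\Bigr|_{\tau=0}\le\frac{m!\,\beta_\sigma(g)}{R^m},\qquad \sum_\sigma\beta_\sigma(g)\le B\equiv\frac{960\,r\nu}{\kappa}. \tag{8}$$

Here $\beta_\sigma=192r\nu\alpha_\sigma^r/\kappa$ where $\Psi\le5$, and $\beta_\sigma=0$ elsewhere. Only points with $\Psi\le5$ need to be considered.

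Since $Y$ has degree at most $j$, every derivative of $Y$ or of a $U_\sigma$ along $v$ is either zero or, up to a power of $W$, another $U_{\sigma'}$. Thus Taylor's formula and (7) show that replacing $g$ by $g+\tau v$, for complex $|\tau|\le W$, changes each of $Z$, $U_\sigma$ and $M_\sigma$ by at most

$$2\bigl(\exp(|\tau|/W)-1\bigr)\le4|\tau|/W$$

in the seminorm $\|\cdot\|_Z$. Lemma 2 therefore applies on the disc $|\tau|\le R_1\equiv W/(24r)$.

On this disc, $f(\tau)=\Psi(g+\tau v,\kappa)$ extends holomorphically. By lemma 2(a) it satisfies $|f|\le1+80r\nu\le14\cdot6r\nu$. By lemma 2(b) it is at most $5\exp(1)<14$ on the real diameter.

In either half-disc, the harmonic measure of the circular arc, seen from $\tau$, is

$$\frac2\pi\Bigl|\arg\frac{R_1+\tau}{R_1-\tau}\Bigr|\le\frac{2|\tau|}{R_1}.$$

The maximum principle for $\ln|f|$ now gives $|f(\tau)|\le14(6r\nu)^{2|\tau|/R_1}$. Hence $|f|\le39$ for $|\tau|\le R_2\equiv R_1/(2\ln(6r\nu))$. By Schwarz's lemma,

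$$|f(\tau)-f(0)|\le44|\tau|/R_2\le1/(2j+4)\qquad\text{for }|\tau|\le R_2/(88(j+2))=R .$$

Replace $\chi$ by its Taylor polynomial of degree $j+1$ at $f(0)$. This does not change the derivatives in (8). On $|\tau|\le R$, the composition of this polynomial with $f$ is holomorphic and has modulus at most $\sum_m1/m!<3$. By lemma 2(a) and (7), the remaining factor $S_r(M_\sigma;Z)[a_v]$ has modulus at most $64r\nu\alpha_\sigma^r/\kappa$. Cauchy's estimate proves (8).

**Step 3. The potential is unlikely to lie in $[3,4]$.** We estimate

$$\Delta(g)=\sum_\sigma s_\sigma(g)[U_\sigma-Z/4]$$

from both sides.

Suppose that $\chi(\Psi)>0$. By (7), every eigenvalue $\lambda$ of $M_\sigma$ relative to $Z$ is at least $-1/2$, so

$$\lambda^r(2\lambda-5/4)\ge\lambda^r/4-(5/2)(3/4)^r .$$

Using $U_\sigma=2M_\sigma-Z$ together with (3), (6) and $\Psi\ge2$, we find

$$\Delta\ge\chi(\Psi)\Bigl(\frac{\Psi-1}{4}-\frac5{48}\Bigr)\ge\frac{\chi(\Psi)}{8}. \tag{9}$$

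The inequality $\Delta\ge\chi(\Psi)/8$ also holds trivially when $\chi(\Psi)=0$.

For the other side, let

$$\Phi_{\sigma v}(\tau)=\mathbb E\,s_\sigma(g+\tau v)[a_v]=\mathbb E\bigl(s_\sigma(g)[a_v]\exp(\tau g^Tv-\tau^2/2)\bigr).$$

The first expression is nonnegative, since $s_\sigma\in K^*$ and $a_v\in K$. The second shows that the Taylor polynomial of $\Phi_{\sigma v}$ of degree $m$ at $0$, evaluated at $t$, equals

$$\phi^m_{\sigma v}=\mathbb E\bigl(s_\sigma(g)[a_v]\,h_m(g^Tv)\bigr).$$

Put

$$\bar\Phi_\sigma=\frac1N\sum_v\Phi_{\sigma v}(t)\ge0,\qquad \delta^m_\sigma=\frac1N\sum_v|\Phi_{\sigma v}(t)-\phi^m_{\sigma v}| .$$

Since $t/R=1/4$, (8) and the integral form of Taylor's remainder give, for $m\le j$,

$$\sum_\sigma\delta_\sigma^m\le B\,4^{-m-1},\qquad |\phi^m_{\sigma v}|\le2\,\mathbb E\beta_\sigma. \tag{10}$$

Also $Z\succeq Y$, so that

$$\mathbb E\,s_\sigma[Z]\ge\mathbb E\,s_\sigma[Y]=\frac1N\sum_v\phi^j_{\sigma v}\ge\bar\Phi_\sigma-\delta_\sigma^j. \tag{11}$$

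There are two cases.

*Case 1. $\sigma$ has length zero.* Then $U_\sigma-Z/4\preceq-Y/4$, and (11) gives

$$\mathbb E\,s_\sigma[U_\sigma-Z/4]\le\delta_\sigma^j/4.$$

*Case 2. $\sigma$ has length $\ell\ge1$.* The product in (5) has modulus at most $\gamma^\ell$ unless $v$ is one of $v_1,\dots,v_\ell$. For these exceptional vectors, of which there are at most $j$, it has modulus at most $1$. From (4) and (10),

$$\mathbb E\,s_\sigma[U_\sigma]\le4^{-\ell}\bigl(\bar\Phi_\sigma+\delta_\sigma^{j-\ell}\bigr)+\frac{2j\exp(jL)}{N}\,\mathbb E\beta_\sigma .$$

Now $\exp(jL)/N\le4^{-j}$ and $\bar\Phi_\sigma\ge0$. Subtracting a quarter of (11), we obtain

$$\mathbb E\,s_\sigma[U_\sigma-Z/4]\le4^{-\ell}\delta_\sigma^{j-\ell}+\delta^j_\sigma/4+2j\,4^{-j}\,\mathbb E\beta_\sigma .$$

Sum over $\sigma$, grouping the first terms by length and using (8) and (10). The result is $\mathbb E\Delta\le3jB4^{-j}$. With (9), this gives

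$$\mathbb E\,\chi(\Psi(g,\kappa))\le24\,jB\,4^{-j}=O(jr\nu4^{-j}/\kappa). \tag{12}$$

**Step 4. Lowering $\kappa$.** Fix $g$. As $\kappa\to\infty$, the eigenvalues of each $M_\sigma$ relative to $Z$ tend to $3/8$, $1/2$ or $5/8$. Hence $\Psi<2$ for all large $\kappa$, by (6).

Suppose that $Y(g)+\bar a/100\notin K$, and decrease $\kappa$ from infinity. By (7), $Z$ cannot approach the boundary of $K$ while $\Psi\le5$ and $\kappa\ge1/100$. By continuity there is therefore a $\kappa_1\ge1/100$ with $\Psi(g,\kappa_1)=7/2$.

Let $\kappa_1\le\kappa\le(1+1/(400r))\kappa_1$. By (7), passing from $\kappa_1$ to $\kappa$ changes $Z$ and each $M_\sigma$ by at most $1/(50r)$ in the seminorm at $\kappa_1$. Lemma 2(b) shows that $\Psi$ stays in $[3,4]$. Thus

$$\int_{1/100}^\infty\chi(\Psi(g,\kappa))\,\frac{d\kappa}{\kappa}\ge\frac1{800r}.$$

By (12) and Markov's inequality, this happens with probability

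$$O(jr^2\nu4^{-j})=O\bigl(k_0^5L^7\exp(L)\,4^{-k_0L}\bigr).$$

The implied constants are absolute. For sufficiently large $k_0$, the probability is at most $1/100$ for every $L\ge2$. ∎

**Proof of Theorem 1.** Write $Q=\pi(K\cap H)$, and choose $a_v\in K\cap H$ with $\pi(a_v)=v$. Apply lemma 3 to the interior points $a_v+e_0/l$, for $l=1,2,\dots$. Each resulting $\bar a$ is a convex combination of these points. Along a subsequence, its coefficients converge to a probability vector $(\omega_v)$.

With probability at least $0.99$, the conclusion of the lemma holds for infinitely many $l$ in this subsequence. Since $K$ is closed, we then have

$$\sum_vw_va_v\in K,\qquad\text{where } w_v=\frac{h_j(g^Tv)}{N}+\frac{\omega_v}{100}. \tag{13}$$

It remains to estimate $\sum_v w_v$ and $\sum_v w_v\,g^Tv$. Let $f(y)$ be either $h_j(y)$ or $y\,h_j(y)/t$. Using $y\,\mathrm{He}_i=\mathrm{He}_{i+1}+i\,\mathrm{He}_{i-1}$ and $t\ge1$, we can write

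$$f=1+\sum_{i=1}^{j+1}b_i\,\mathrm{He}_i,\qquad 0\le b_i\le(i+1)t^i/i!\,.$$

For unit vectors $u$ and $v$, the expectation of $\mathrm{He}_i(g^Tu)\,\mathrm{He}_m(g^Tv)$ is $i!\,(u^Tv)^i$ if $i=m$, and zero otherwise. Hence $N^{-1}\sum_vf(g^Tv)$ has mean $1$ and variance at most

$$\sum_{i=1}^{j+1}\frac{(i+1)^2}{i!}\,t^{2i}\Bigl(\gamma^i+\frac1N\Bigr)\le13\Bigl(t^2\gamma+\frac{t^{2j+2}}N\Bigr)\le13\bigl(c^2+\exp(-(j-1)L)\bigr).$$

For large $k_0$ and small $c$, each of the two averages therefore lies in $[0.9,1.1]$ with probability at least $0.98$. Also $|g^T\sum_v\omega_vv|\le10$ with probability at least $0.99$.

Thus, with probability at least $0.9$, (13) holds and

$$0.9\le\sum_vw_v\le1.11,\qquad \sum_vw_v\,g^Tv\ge0.8\,t .$$

Dividing the vector in (13) by $\sum_vw_v$ gives an affine combination of the $a_v$ that lies in $K$, and hence in $K\cap H$. Its image $x\in Q$ satisfies $g^Tx\ge t/2$. ∎

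In the remaining proofs we use two elementary facts. First, for any finite set $V$ of unit vectors,

$$\max_{v\in V}|g^Tv|\le2\sqrt{\ln|V|}\quad\text{with probability at least }1-2/|V|. \tag{14}$$

Second, Hoeffding's inequality and a union bound give $\lceil\exp(CL^2)\rceil$ vectors in $\{\pm d^{-1/2}\}^d$ whose pairwise inner products have modulus at most

$$\gamma_d\equiv C'L/\sqrt d, \tag{15}$$

where $C'\ge1$ is an absolute constant. These vectors are distinct when $\gamma_d<1$.

**Proof of Theorem 2.** (a) Let $q$ be a prime with $L^{10}\le q\le2L^{10}$, and let $k=\lceil CL^2\rceil$. For each polynomial of degree less than $k$ over $\mathbb F_q$, take the indicator vector of its graph in $\mathbb R^{q^2}$ and divide it by $\sqrt q$. For large $L$ this gives a set $V$ of $q^k\ge\exp(CL^2)$ unit vectors. Their pairwise inner products lie between $0$ and $\gamma=k/q$, and $\gamma\ge\exp(-L)$.

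In theorem 1 we then have $t=\Omega(L^{3/2})$, while

$$\eta\equiv2\sqrt{\ln|V|}=O(L\sqrt{\ln L}).$$

Hence $t\ge4\eta\ge1$ for large $L$.

Set aside $b=\lfloor n/q^2\rfloor\ge n/(8L^{20})$ disjoint blocks of $q^2$ coordinates in $\mathbb R^n$. Let $P$ be the convex hull of the vectors that equal a member of $V$ in one block and vanish elsewhere. Then $\sqrt q\,P$ is a 0/1 polytope, and scaling does not affect ratios.

Let $x^{(i)}$ denote the $i$th block of $x$, and let $\ell_i(x)$ be the sum of its entries divided by $\sqrt q$. On $P$, the $\ell_i$ are nonnegative and sum to one.

Suppose that $P\subseteq Q\subseteq o+\rho(P-o)$, where $o\in P$ and $Q$ has a lift of degree at most $\exp(L)$. Choose $i$ with $\ell_i(o)\le1/b$. The points of $Q$ that are supported in block $i$ and satisfy $\ell_i=1$ form a set with a lift over the same cone, and this set contains a copy of $V$. By theorem 1 and (14), there are a vector $g$ and a point $x$ in this set such that

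$$|g^Tv|\le\eta\ \ (v\in V),\qquad g^Tx^{(i)}\ge t/2\ge2\eta .$$

The linear function $f(y)=\eta\,\ell_i(y)-g^Ty^{(i)}$ satisfies $0\le f\le2\eta\,\ell_i$ on $P$, while $f(x)\le-\eta$. Writing $x=\rho y-(\rho-1)o$ with $y\in P$, we get

$$-\eta\ge f(x)\ge-(\rho-1)f(o)\ge-2\eta\rho/b .$$

Therefore $\rho\ge b/2\ge n/(16L^{20})$.

(b) Take the vectors $V$ of (15) with $d=n$, and let $P$ be the convex hull of $V\cup(-V)$. We have $\gamma_n\ge\exp(-L)$, and in theorem 1 the value of $t$ is a constant multiple of $n^{1/4}L^{-3}$.

If $t<1$, the claim holds for small $c'$ because every ratio is at least one. Otherwise $\gamma_n<1$, and theorem 1 and (14) give a $g$ with

$$\sup_Q g^Tx\ge t/2,\qquad \max_Pg^Tx=O(L).$$

Since $P$ is symmetric, $Q\subseteq o+\rho(P-o)$ implies $Q\subseteq2\rho P$. Hence $\rho=\Omega(t/L)=\Omega(n^{1/4}/L^4)$. ∎

**Proof of Theorem 3.** Take the $k$th tensor powers of the vectors in (15). They belong to $X$, and their pairwise inner products have modulus at most $\gamma=\gamma_d^k$. Since $L\ge k\ln d$, we have $\gamma\ge\exp(-L)$.

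Put $c_k=c\,(C')^{-k/2}/2$. The value of $t$ in theorem 1 is then $2t_k$. Since $t_k\ge1$, we have $\gamma<1$, so the tensors are distinct and theorem 1 gives the first assertion.

The set $X$ has at most $2^d$ elements. Hence $\max_Xg^Tx>2\sqrt d$ has probability at most $2^d\exp(-2d)$.

For even $k$, view each tensor as a square matrix of order $D=d^{k/2}$. Let $Q$ be the set of matrices $x$ for which there are symmetric $A_1$ and $A_2$ with

$$\begin{pmatrix}A_1&x\\x^T&A_2\end{pmatrix}\text{ positive semidefinite},\qquad \operatorname{tr}A_1+\operatorname{tr}A_2=2 .$$

This is the unit ball of the nuclear norm, so it contains $X$. The maximum of $g^Tx$ over $Q$ is the operator norm of a $D\times D$ Gaussian matrix. That norm exceeds $3\sqrt D=3d^{k/4}$ with probability at most $\exp(-D/2)$ [4]. ∎
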